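# Conditions for Error Back Flow Convergence in Dynamical Recurrent Neural Networks with Unbounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aussem proved that the back-propagated error of a Dynamical Recurrent Neural Network (DRNN) decays exponentially when the weights are small. This paper shows that the bound can be dropped for every synapse leaving a unit whose input is sufficiently noisy. With $K$ noisy units, none of them on a zero-delay cycle, and delays up to $D$, a noise level of order $\sqrt{KD}$ gives almost sure exponential decay however large these synapses are. Aussem's condition is the case $K=0$. When all $N$ units are noisy, no condition on the size of the weights remains, and the order $\sqrt{ND}$ is optimal. We also show that a noise level of order $ND$ gives decay in the mean for every DRNN, including those with several fixed points. This second order is optimal up to a logarithm.

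**Keywords** - Recurrent neural networks, Gradient decay, Noise injection.

## 1 Introduction

Back-propagation through time can be truncated safely when the error fades as it flows backwards. For networks whose synapses are Finite Impulse Response filters, Aussem [1, Theorem 2] gave a sufficient condition for this. With fixed weights it reads $\mu\sum_d\|\mathbf W^d\|<1$, where $\mu$ is the largest slope of the activation function. Later criteria admit more weight matrices [2, 3, 4, 5], but they still limit the loop gain, as any criterion valid for all inputs must. Strong inputs can stabilize a network beyond that limit [6, 7], but the strength required in those results depends on the weights. This paper gives conditions that are uniform in the weights and determines how much noise they require.

Section 2 defines the model and Section 3 recalls the back-propagation equations. Section 4 proves the convergence conditions, shows their sharpness, and compares them with earlier work.

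## 2 The DRNN Model

The network has $N$ units and maximum delay $D\ge1$. Its activities at time $k\ge1$ solve the fixed point equations of [1], with the biases written explicitly:

$$\mathbf v_k=g(\mathbf u_k)+\mathbf i_k,\qquad \mathbf u_k=\mathbf b_k+\sum_{d=0}^D(\mathbf W_k^d)^T\mathbf v_{k-d}.\tag{1}$$

Entry $(i,j)$ of $\mathbf W^d_k$ is the weight from unit $i$ to unit $j$ with delay $d$. We write $\|\mathbf W\|_1=\max_j\sum_i|w_{ij}|$.

The function $g$ is a sigmoid: it is $\mathcal C^1$, bounded, nondecreasing and not constant, and $g'$ is unimodal. Put $\mu=\max g'$ and $V=\sup g-\inf g$. Moving a constant into the input, we may assume $|g|\le V/2$.

A set of $K$ units is *noisy*, and the other units are *quiet*. The input is

$$\mathbf i_k=\mathbf s_k+\sigma\boldsymbol\xi_k.$$

Here $\xi_k(j)=0$ at quiet units, and the remaining $\xi_k(j)$ are independent standard Gaussian variables. The signals $\mathbf s_k$, weights, biases and initial activities are deterministic and otherwise arbitrary. A synapse is *free* if it leaves a noisy unit and *light* otherwise. Setting the free synapses to zero gives the *cut network*, with weights $\widetilde{\mathbf W}^d_k$.

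## 3 Temporal Recurrent Backprop

Let $\mathbf G'_k=\operatorname{diag}g'(\mathbf u_k)$. An error $\mathbf e_n$ injected at time $n$ is propagated by the equations [1]

$$\mathbf y^n_n=[\mathbf I-\mathbf W^0_n\mathbf G'_n]^{-1}\mathbf e_n,\qquad \mathbf y^n_k=[\mathbf I-\mathbf W^0_k\mathbf G'_k]^{-1}\sum_{d=1}^D\mathbf W^d_{k+d}\mathbf G'_{k+d}\mathbf y^n_{k+d}\quad(k<n),\tag{2}$$

with $\mathbf y^n_k=\mathbf 0$ for $k>n$. Thus $\mathbf y_k^n=\Phi_k^n\mathbf e_n$ for a matrix $\Phi_k^n$. Let $|\Phi_k^n|$ be the sum of the absolute values of its entries, so that $\|\mathbf y^n_k\|_1\le|\Phi^n_k|\,\|\mathbf e_n\|_\infty$.

We unfold the network over the times $k,\dots,n$. A *node* $a$ is a unit at a time $t_a$. For nodes, $w_{ab}$ denotes the weight *from $b$ to $a$*, and

$$A_{ab}=g'(u_a)\,w_{ab}.$$

Equations (2) are a linear system with matrix $I-A^T$. The entries of $\Phi^n_k$ are therefore the numbers $(I-A)^{-1}_{ab}$ with $t_a=n$ and $t_b=k$.

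## 4 Conditions for Backprop Convergence

**Definition 1** - *The back flow is $p$-convergent at rate $\rho<1$ if there is a constant $C$ such that $(\mathbb E|\Phi^n_k|^p)^{1/p}\le C(n-k+1)\rho^{(n-k)/D}$ for all $1\le k<n$.*

By Markov's inequality and the Borel–Cantelli lemma, this implies that, for each $k$,

$$\limsup_{n\to\infty}|\Phi^n_k|^{D/(n-k)}\le\rho\quad\text{almost surely.}\tag{3}$$

The main result applies Aussem's condition to the cut network only.

**Theorem 1** - *Assume that no noisy unit lies on a cycle of zero-delay synapses, self-loops included, and that*

$$\theta=\sup_k\mu\|\widetilde{\mathbf W}^0_k\|_1<1,\qquad \rho_0=\sum_{d=1}^D\sup_k\frac{\mu\|\widetilde{\mathbf W}^d_{k+d}\|_1}{1-\mu\|\widetilde{\mathbf W}^0_k\|_1}<1.\tag{4}$$

*Let $0<p<1$, $\rho_0<\rho<1$ and $\eta=1-\rho_0/\rho$. If*

$$\sigma\ \ge\ \frac{300\,V\sqrt{KD}}{\sqrt{1-p}\,(1-\theta)\,\rho\,\eta^{5/2}},\tag{5}$$

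*then, for all values of the free synapses, (1) has a unique solution and*

$$(\mathbb E|\Phi^n_k|^p)^{1/p}\le\frac{4N\,(1+K(n-k+1))}{\eta(1-\theta)}\;\rho^{(n-k)/D},\qquad 1\le k\le n.\tag{6}$$

A large synapse amplifies the noise and saturates its target, so the mean of $|A_{ab}|$ stays bounded as $w_{ab}$ grows. The difficulty is that successive factors along a path share the same noise. At the level (5), rare events can make the mean of $|\Phi^n_k|$ explode (Theorem 3(b)). The following lemma controls these events.

**Lemma 1** - *Let $\zeta$ be a standard Gaussian vector in $\mathbb R^L$, and let the finite set $\mathcal A$ be partitioned into $\mathcal A_1,\dots,\mathcal A_m$. For $a\in\mathcal A$, let $\hat w_a\in\mathbb R^L$ be a unit vector and $X_a=f_a(\hat w_a\cdot\zeta)$, where $f_a\ge0$ and $\int f_a\le\sqrt{2\pi}$. Let $M>0$, and let the numbers $\beta_{ca}\ge0$, $1\le c\le L+1$, be given. Put $\omega_a=\sum_c\beta_{ca}$ and assume:*

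*(i) $\sum_a\beta_{ca}\le1$ for each $c$, and $\sum_{a\in\mathcal A_l}\omega_a\le M$ for each $l$;*

*(ii) $\beta_{ca}\hat w_{ab}\ne0$ implies $b<c$;*

*(iii) $\hat w_a$ and $\hat w_{a'}$ have disjoint supports if $a\in\mathcal A_l$, $a'\in\mathcal A_{l'}$ and $|l-l'|\ge2$.*

*With $\hat w_{a,L+1}=0$ and $\epsilon>0$, define*

$$T_{cb}=\frac{\epsilon}{\sqrt M}\sum_a\beta_{ca}X_a|\hat w_{ab}|,\qquad Z=\frac1{L+1}\sum_{b=1}^{L+1}\sum_{i\ge0}(T^i)_{L+1,b}.$$

*If $0<q<1$, $0<\lambda\le1$ and $\epsilon^2\le\dfrac{(1-q)\lambda}{22\ln(10/\lambda)}$, then $\mathbb EZ^q\le e^{\lambda m}$.*

**Proof:** *Step 1: levels.* Let $\mathcal F_b$ be generated by $\zeta_1,\dots,\zeta_{b-1}$, and put

$$H_{ab}=\mathbb E[X_a\mid\mathcal F_b],\qquad H^*_a=\max_bH_{ab},\qquad \tau_{ab}=\Big(\sum_{c\ge b}\hat w_{ac}^2\Big)^{1/2}.$$

Given $\mathcal F_b$, the variable $\hat w_a\cdot\zeta$ is Gaussian with variance $\tau_{ab}^2$. Hence $H_{ab}\le1/\tau_{ab}$, and in particular $\mathbb EX_a\le1$. Doob's maximal inequality gives $\mathbb P(H^*_a\ge t)\le1/t$, so $\mathbb E\sqrt{H^*_a}\le2$. Set

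$$\Lambda_l=\frac1M\sum_{a\in\mathcal A_l}\omega_a\sqrt{H^*_a},\qquad R=\frac{2\ln(10/\lambda)}{1-q},\qquad x=2e\epsilon^2R\le\frac\lambda2.$$

Let $J_l$ be the least integer $j\ge1$ with $\Lambda_l\le e^{Rj}$. Since $\mathbb E\Lambda_l\le2$, we have $\mathbb P(J_l=j)\le2e^{-R(j-1)}$.

The variable $J_l$ depends only on the coordinates in the supports of the $\hat w_a$, $a\in\mathcal A_l$. By (iii), the $J_l$ with even $l$ are independent, and so are those with odd $l$. The event $E_{\mathbf j}=\{J_l=j_l\text{ for all }l\}$ therefore satisfies

$$\mathbb P(E_{\mathbf j})\le\prod_l\mathbb P(J_l=j_l)^{1/2}.\tag{7}$$

Steps 2 and 3 prove that, for each fixed sequence $\mathbf j$,

$$\mathbb E[Z\,1_{E_{\mathbf j}}]\le e^{x\sum_lj_l}.\tag{8}$$

*Step 2: two substochastic kernels.* For $a\in\mathcal A_l$ put $\gamma_a=1/(2Rj_l)$ and

$$\chi_{ab}=\frac{\gamma_a}2\,\hat w_{ab}^2\,\tau_{ab}^{\gamma_a-2},\qquad Y_{ab}=\frac{2\epsilon^2}{M\gamma_a}H_{ab}^{\gamma_a},$$

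with $\chi_{ab}=0$ if $\hat w_{ab}=0$. The numbers $\chi_{ab}$ are deterministic. Because $\hat w_{ab}^2=\tau_{ab}^2-\tau_{a,b+1}^2$,

$$\sum_b\chi_{ab}\le\frac{\gamma_a}2\int_0^1t^{\gamma_a/2-1}dt=1.$$

The bound $H_{ab}\le1/\tau_{ab}$ gives

$$\frac\epsilon{\sqrt M}\,|\hat w_{ab}|\,H_{ab}\le\sqrt{\chi_{ab}Y_{ab}}.\tag{9}$$

For $c>b$ put $S_{cb}=\sum_a\beta_{ca}Y_{ab}$ and

$$\pi_b(a,c)=\beta_{ca}Y_{ab}\exp\Big(-\sum_{b<c'\le c}S_{c'b}\Big).$$

This kernel is $\mathcal F_b$-measurable. Its total mass is a lower Riemann sum of $e^{-t}$ on $[0,\infty)$, so $\sum_{a,c}\pi_b(a,c)\le1$. On $E_{\mathbf j}$, Jensen's inequality and (i) give

$$\sum_a\omega_a\max_bY_{ab}\le\sum_l4\epsilon^2Rj_l\,\Lambda_l^{1/(Rj_l)}\le2x\sum_lj_l.\tag{10}$$

*Step 3: summing over chains.* Fix $b$. The quantity $\sum_i(T^i)_{L+1,b}$ is a sum over chains $b=b_0<b_1<\dots<b_h=L+1$ with labels $a_1,\dots,a_h$ such that $\beta_{b_ia_i}\hat w_{a_ib_{i-1}}\neq0$.

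Put $U_{ab}=X_a/H_{ab}$, with $U_{ab}=0$ if $H_{ab}=0$. Then $X_a=H_{ab}U_{ab}$ almost surely and $\mathbb E[U_{ab}\mid\mathcal F_b]\le1$. Denote by $\beta_i,\chi_i,Y_i,\pi_i,U_i$ the values of these quantities on the $i$-th link of a chain. By (ii), $U_i$ is $\mathcal F_{b_i}$-measurable.

The intervals $(b_{i-1},b_i]$ are disjoint, so (10) gives $\prod\beta_iY_i\le e^{2x\sum j_l}\prod\pi_i$ on $E_{\mathbf j}$. By (9), the weight of the chain on this event is at most

$$\Big(\prod\beta_i\chi_i\Big)^{1/2}\Big(\prod\beta_iY_i\Big)^{1/2}\prod U_i\ \le\ \frac{e^{x\sum j_l}}2\Big(\prod\beta_i\chi_iU_i+\prod\pi_iU_i\Big).$$

We show that each of the last two products, summed over the chains, has mean at most 1.

For the first, successive conditioning gives $\mathbb E\prod U_i\le1$. Consider the decreasing Markov chain that starts at $L+1$, moves from $c$ to $c'$ with probability $\sum_a\beta_{ca}\chi_{ac'}$, and is killed with the remaining probability. The sum of $\prod\beta_i\chi_i$ is the probability that it visits $b$, which is at most 1.

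For the second, call the sum $N_b$. Then $N_{L+1}=1$ and $N_b=\sum\pi_b(a,c)U_{ab}N_c$, summed over the admissible first links. Conditioning on $\mathcal F_c$ and then on $\mathcal F_b$ gives $\mathbb E[N_b\mid\mathcal F_b]\le1$ by downward induction.

Averaging over $b$ proves (8).

*Step 4: summing over levels.* By Hölder's inequality, (7) and (8),

$$\mathbb EZ^q\le\sum_{\mathbf j}\mathbb E[Z1_{E_{\mathbf j}}]^q\,\mathbb P(E_{\mathbf j})^{1-q}\le\Big[e^x\Big(1+\sqrt2\sum_{i\ge1}\big(e^{x-R(1-q)/2}\big)^i\Big)\Big]^m.$$

Here $e^{x-R(1-q)/2}\le\sqrt e\,\lambda/10\le\lambda/6$. The bracket is thus at most $e^{\lambda/2}(1+\sqrt2\lambda/5)\le e^\lambda$. ∎

**Proof of Theorem 1:** Condition on the noise before time $k$, and unfold the network over $k,\dots,n$.

*Step 1: ordering the nodes.* No cycle passes through a noisy node. We can therefore number the $L=K(n-k+1)$ noisy nodes so that $b<c$ whenever a nonempty walk leads from $b$ to $c$.

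Given the noisy activities, the quiet activities solve, one time after another, a $\theta$-contraction in the maximum norm. The same holds for the subsystem of quiet nodes from which a light walk leads to a given noisy node $c$. This subsystem involves only noisy nodes $b<c$. Hence $u_c$ is a continuous function of the $v_b$ with $b<c$, and (1) has a unique solution.

Each strongly connected component of the unfolded graph is either a noisy node without a loop or a set of quiet nodes at one time. Consequently $(I-A)^{-1}=\sum_iA^i$, and the corresponding sum over walks converges absolutely.

*Step 2: light walks.* Put $r=\rho(1-\eta/2)$, so that $r\ge\rho/2$ and $\rho_0/r\le1-\eta/2$. Let $B_{ca}$ be the sum, over all light walks from $a$ to $c$ including the empty one, of the products of the factors $\mu|w|$. Summing backwards from $c$ and using (4), the light walks ending at $c$ with exactly $i$ delayed edges contribute at most $\rho_0^i/(1-\theta)$. They span at most $iD$ time steps. Define

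$$\Gamma=\frac2{\eta(1-\theta)},\qquad\beta_{ca}=\Gamma^{-1}B_{ca}\,r^{-(t_c-t_a)/D}.$$

Summing a geometric series gives

$$\sum_{a:\ t_c-t_a\ge iD}\beta_{ca}\le(1-\eta/2)^i,\qquad i\ge0.\tag{11}$$

If $K=0$, this already yields $|\Phi_k^n|\le N\Gamma r^{(n-k)/D}$ and hence (6). Assume from now on that $K\ge1$.

*Step 3: free edges.* For noisy $b$ put $\zeta_b=(v_b-s_b)/\sigma$. For any node $a$, let $w_a\in\mathbb R^L$ be the vector of its weights from noisy nodes. Let $\mathcal A=\{a:w_a\ne0\}$ and $\hat w_a=w_a/\|w_a\|_2$. For a constant $z_a$,

$$u_a=z_a+\sigma\,w_a\cdot\zeta+\sum_{c\text{ quiet}}w_{ac}\,g(u_c).$$

By (4), the last sum has absolute value at most $(V/2)(\theta+\rho_0)/\mu\le V/\mu$. Let $\bar g(t)=\max_{|t'|\le V/\mu}g'(t+t')$. Since $g'$ is unimodal, $\int\bar g=3V$. Define

$$\delta=\frac{3V}{\sqrt{2\pi}\,\sigma},\qquad f_a(t)=\frac{\|w_a\|_2}{\delta}\,\bar g\big(z_a+\sigma\|w_a\|_2\,t\big),\qquad X_a=f_a(\hat w_a\cdot\zeta).$$

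Then $\int f_a=\sqrt{2\pi}$, and $|A_{ab}|\le\delta X_a|\hat w_{ab}|$ for every noisy $b$.

*Step 4: reduction to the lemma.* Use $\beta_{ca}$ for the noisy nodes $c=1,\dots,L$, and put $\beta_{L+1,a}=N^{-1}\sum_{c:\,t_c=n}\beta_{ca}$, the sum being over all nodes at time $n$. Split the times into $m=\lfloor(n-k)/D\rfloor+1$ consecutive blocks of length $D$, the last possibly shorter. Partition $\mathcal A$ accordingly.

Condition (ii) follows from the numbering. Condition (iii) holds because the parents of a node lie in its own block or in the preceding one. By (11), condition (i) holds with $M=4KD/\eta$, because

$$\sum_{a\in\mathcal A_l}\omega_a\le1+KD+KD\sum_{i\ge0}(1-\eta/2)^i\le M.$$

The three terms come from the index $L+1$, from the noisy nodes of block $l$, and from those of the later blocks.

Cut each walk from time $k$ to time $n$ just before each free edge, and multiply each edge of delay $d$ by $r^{-d/D}$. The initial light pieces ending at a given node then weigh at most $\Gamma$ in total. Every other piece is a free edge followed by a light walk. Those from $b$ to $c$ weigh at most $(\delta\Gamma/r)\sum_a\beta_{ca}X_a|\hat w_{ab}|$ in total. With $\epsilon=\delta\Gamma\sqrt M/r$ and $Z$ as in the lemma, we obtain

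$$|\Phi^n_k|\le N\Gamma(L+1)\,r^{(n-k)/D}\,Z(\zeta).\tag{12}$$

By (5),

$$\epsilon\le\frac{10V\sqrt{KD}}{\sigma\rho(1-\theta)\eta^{3/2}}\le\frac{\eta\sqrt{1-p}}{30}.$$

Since $\ln(50/\eta)\le4/\eta$, the lemma applies with $q=(1+p)/2$ and $\lambda=\eta/5$. Under the law $Q$ that makes $\zeta$ standard Gaussian, it gives $(\mathbb E_QZ^q)^{1/q}\le e^{2\eta m/5}$.

*Step 5: change of measure.* Under the true law, $\zeta_b=\xi_b+\alpha_b$. By Step 1, $\alpha_b=g(u_b)/\sigma$ is a function of $\zeta_1,\dots,\zeta_{b-1}$, and $|\alpha_b|\le V/(2\sigma)$. The density of this law with respect to $Q$ is

$$\mathcal L=\exp\sum_b(\alpha_b\zeta_b-\alpha_b^2/2).$$

Integrating the coordinates from the last to the first gives $\mathbb E_Q\mathcal L^s\le\exp\big(s(s-1)LV^2/(8\sigma^2)\big)$ for $s\ge1$. Apply Hölder's inequality with $s=q/(q-p)$, so that $s-1=2p/(1-p)$. Using $L\le KDm$ and (5),

$$(\mathbb EZ^p)^{1/p}\le e^{2\eta m/5}\exp\frac{LV^2}{4(1-p)\sigma^2}\le e^{\eta m/2}.$$

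Insert this into (12). Since $re^{\eta/2}\le\rho$ and $m\le(n-k)/D+1$, we obtain (6) conditionally on the past, and hence unconditionally. ∎

For fixed weights, (4) says that $\sum_{d=0}^D\|\widetilde{\mathbf W}^d\|_1<1/\mu$. When $K=0$, condition (5) is empty and we recover Aussem's decay at every rate above $\rho_0$. When $K=N$, condition (4) is empty, and letting $p\to0$ gives the following.

**Corollary 1** - *Suppose that all units are noisy, that the zero-delay synapses form no cycle, and that $\sigma>300V\sqrt{ND}$. Then (3) holds with $\rho=300V\sqrt{ND}/\sigma$ for all weights, biases and signals.*

Condition (4) can also be replaced by any other certificate of decay that holds for all slopes. Examples are Aussem's condition in another norm and a matrix inequality.

**Corollary 2** - *In Theorem 1, replace (4) by the following assumption. The light weights are bounded, and for all diagonal matrices $\mathbf G'_t$ with entries in $[0,\mu]$, equations (2) for the cut network are well defined and give $|\widetilde\Phi^n_k|\le C\rho_0^{(n-k)/D}$ for $n\ge k$. Then the back flow of the full network is $p$-convergent at rate $\rho$ once $\sigma$ exceeds a threshold that does not depend on the free synapses.*

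**Proof:** In Step 1, existence follows from Brouwer's theorem. Uniqueness follows from the mean value theorem, taking zero slopes outside the subsystem considered, and continuity follows from uniqueness.

Split $A=A^{\rm light}+A^{\rm free}$ and put $J=(I-A^{\rm light})^{-1}$. The entry $J_{ca}$ vanishes unless a light walk leads from $a$ to $c$. Therefore $(I-A)^{-1}=\sum_i(JA^{\rm free})^iJ$, a finite sum. Take $B_{ca}=C\rho_0^{(t_c-t_a)/D}$ when such a walk exists, and $B_{ca}=0$ otherwise. Then $|J_{ca}|\le B_{ca}$, and (11) holds with $\Gamma=2CND/\eta$.

In Step 3, the quiet sum is still bounded, so $3V$ is replaced by another constant. Steps 4 and 5 then apply for $\sigma$ large enough. ∎

With more noise, the restriction on cycles disappears and the decay holds in the mean. Equation (1) always has a solution, by Brouwer's theorem, but it may now have several.

**Theorem 2** - *Let all units be noisy and $\sigma\ge VND$. Let all the weights, including $\mathbf W^0_k$, be arbitrary. Let $\mathbf v_k$ be any solution of (1), chosen as a measurable function of $\boldsymbol\xi_1,\dots,\boldsymbol\xi_k$. Then the inverses in (2) exist almost surely, and for $n>k$,*

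$$\mathbb E|\Phi^n_k|\le3N\rho^{\lceil(n-k)/D\rceil},\qquad\rho=\frac{3VND}{4\sigma}.\tag{13}$$

**Proof:** Condition on the noise before time $k$, and let $\mathcal I$ be the set of nodes. The map $F(v)_c=v_c-g(u_c(v))-s_c$ is $\mathcal C^1$ with Jacobian $I-A$, and the trajectory solves $F(v)=\sigma\xi$. By Sard's theorem, $I-A$ is almost surely invertible at every solution. It is block triangular in time, so the inverses in (2) exist.

Let $\varphi_\sigma$ be the density of $\sigma\xi_c$, and put

$$\kappa=\frac V{\sqrt{2\pi}\,\sigma},\qquad\psi(t)=\max_{|t'|\le V/2}\varphi_\sigma(t-t').$$

Then $\max\psi=\kappa/V$ and $\int\psi=1+\kappa$. Fix nodes $a,b$ with $t_a=n$ and $t_b=k$. Bound the value at the chosen solution by the sum over all solutions. The area formula then gives

$$\mathbb E|(I-A)^{-1}_{ab}|\le\int|\operatorname{adj}(I-A)_{ab}|\prod_{c\in\mathcal I}\psi(v_c-s_c)\,dv.$$

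Expanding the cofactor by linearity in its rows,

$$\operatorname{adj}(I-A)_{ab}=\sum_{U\subseteq\mathcal I\setminus\{a,b\}}\pm\det w[U\cup\{a\},U\cup\{b\}]\prod_{c\in U\cup\{a\}}g'(u_c).$$

When the minor is nonzero, it is the Jacobian determinant of the affine change of variables from $(v_c)_{c\in U\cup\{b\}}$ to $(u_c)_{c\in U\cup\{a\}}$. Bound $\psi$ by $\kappa/V$ in the former variables and use $\int g'=V$. The term indexed by $U$ then contributes at most $\kappa^{|U|+1}(1+\kappa)^{|\mathcal I|-|U|-1}$.

A nonzero minor also provides a bijection $\pi:U\cup\{a\}\to U\cup\{b\}$ with all $w_{c\pi(c)}\ne0$. The sequence $a,\pi(a),\pi^2(a),\dots$ ends at $b$ and goes back at most $D$ time steps at each move. Choose $m=\lfloor(n-k-1)/D\rfloor$ disjoint blocks of $D$ consecutive times strictly between $k$ and $n$. The set $U$ must meet each of them, and at most $2ND$ nodes lie outside them. Summing over such $U$,

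$$\mathbb E|(I-A)^{-1}_{ab}|\le\kappa(1+2\kappa)^{2ND}\big[(1+2\kappa)^{ND}-(1+\kappa)^{ND}\big]^m.$$

Put $x=\kappa ND\le1/\sqrt{2\pi}$. The bracket is at most $e^x(e^x-1)$. This convex function vanishes at $0$ and is less than $3/4$ at $1/\sqrt{2\pi}$, so the bracket is at most $\rho$. The factor in front is at most $\kappa e^{4x}\le5\kappa\le3\rho/N$. Summing over the $N^2$ pairs $a,b$ gives (13). ∎

We now show that the order $\sqrt{ND}$ in Corollary 1 is optimal, and that the order $ND$ in Theorem 2 is optimal up to a logarithm. In particular, Theorem 1 does not extend to $p=1$ with any absolute constant.

**Theorem 3** - *Let $g=\tanh$, $K=N$ and $\mathbf s_k=\mathbf 0$.*

*(a) There are absolute constants $\sigma_0,c_0>0$ with the following property. If $\sigma_0\le\sigma\le c_0\sqrt{ND}$, some weights and biases of period $\lceil D/2\rceil$ in time, with $\mathbf W^0_k=0$, give $\limsup_n|\Phi_1^n|^{D/n}\ge e$ almost surely.*

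*(b) If $\sigma\ge1$ and $ND\ge1+7\sigma\ln(40\sigma)$, some weights of period $D$, without zero-delay cycles, give $\mathbb E|\Phi_1^{1+lD}|\ge2^l$ for all $l\ge1$.*

**Proof of (a):** Let $m=2\nu\ge4$. For $1\le j\le\nu$ put $\gamma_j=j^2/\nu$ and $t_j=\nu/j-1$. Let $G(t)\in\mathbb R^m$ have the coordinates $\tanh(\gamma_j(\pm t-t_j))$.

For $t\ge0$, choose $j$ with $t_{j+1}\le t\le t_j$, or $j=1$ if $t\ge t_1$. Then $\gamma_j\ge\nu/(4(1+t)^2)$ and $|\gamma_j(t-t_j)|\le1+t$. Since $\tanh'h\ge e^{-2|h|}$, symmetry gives

$$\|G'(t)\|_2\ge\nu e^{-4-4|t|}\quad\text{for all }t.\tag{14}$$

Draw $\mathbf o$ uniformly from the unit sphere of $\mathbb R^m$. Define

$$f(t)=\mathbf o\cdot G(t),\qquad \ell(t)=\max\{0,-\ln(|f'(t)|/\sqrt m)\},\qquad \psi(t)=\max_{|t'|\le1}\varphi_1(t-t').$$

The density of $o_1$ is at most $\sqrt{m/(2\pi)}$, so $\mathbb P(\sqrt m|o_1|<h)\le h$. Rotation invariance and (14) yield $\mathbb E\ell(t)^2\le2(5+4|t|)^2+4$. Thus $\mathbb E\int\ell^2\psi\le C_0$ for an absolute constant $C_0$. Moreover $\|G\|_2\le\sqrt m$ and $\int\|G'\|_2\le2m$, so

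$$\mathbb E\sup f^2\le\mathbb Ef(0)^2+2\int\mathbb E|ff'|\le1+\frac2m\int\|G\|_2\|G'\|_2\le5\sqrt m.$$

By Markov's inequality, we can fix $\mathbf o$, with no zero coordinate, such that $\int\ell^2\psi\le3C_0$ and $\sup f^2\le15\sqrt m$.

Put $C_1=\exp(1+\sqrt{3C_0})$, $\sigma_0=30C_1$ and $c_0=1/(3C_1)$. Choose $m$ even with $C_1\sigma\le\sqrt m\le2C_1\sigma$. Then $m\le ND/2$ and $|f|\le\sigma$.

Divide time into blocks of length $\lceil D/2\rceil$, with block $0$ starting at time 1. Select the same $m$ nodes in each block, including one at its first time. Let $v^{(l)}$ be their activities in block $l$, and $x_l=\mathbf o\cdot v^{(l)}/\sigma$. All delays between consecutive blocks lie in $\{1,\dots,D\}$. We can therefore choose the weights and biases so that

$$v^{(l+1)}=G(x_l)+\sigma\xi^{(l+1)},\qquad x_{l+1}=f(x_l)/\sigma+\mathbf o\cdot\xi^{(l+1)}.$$

Given the past, each $x_l$ has density at most $\psi$, so the conditional second moment of $\ell(x_l)$ is at most $3C_0$. The strong law for martingale differences gives, almost surely,

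$$\liminf_l\frac1l\sum_{i=0}^{l-1}\ln\frac{|f'(x_i)|}\sigma\ge\ln\frac{\sqrt m}\sigma-\sqrt{3C_0}\ge1.$$

For a selected node $b$ at time 1, the chain rule gives $|o_b|\prod_{i<l}|f'(x_i)/\sigma|\le\sum_{n\in\text{block }l}|\Phi^n_1|$. This proves (a).

**Proof of (b):** Put $m=ND$. Let node $0$ be unit $N$ at time 1. Number the nodes of the next $D$ times $1,\dots,m$, by time and then by unit. Let

$$p_0=\mathbb P(|\sigma\xi|\le1/4)\ge\frac1{6\sigma},$$

and choose $R\ge3$ with $\mathbb P(|\sigma\xi|>R-2)\le p_0$. Define linear forms in the activities by $x_1=Rv_0$ and $x_{j+1}=4R(x_j+v_j)$. Choose the weights so that $u_j=-4x_j$. Then

$$x_{j+1}=4R\,(x_j-\tanh4x_j+\sigma\xi_j).$$

Fix the noise and let $v_0$ run over $[-1,1]$. Let $n_j$ be the largest number of subintervals with disjoint interiors over which $x_j$ crosses all of $[-R,R]$. Thus $n_1=1$.

The map $x\mapsto x-\tanh4x$ is odd. It exceeds $R-1$ at $x=R$ and is below $-1/2$ at $x=1/4$. Hence $n_{j+1}\ge n_j$ if $|\sigma\xi_j|\le R-2$, and $n_{j+1}\ge3n_j$ if $|\sigma\xi_j|\le1/4$. Since $\xi_j$ is independent of $n_j$, we get $\mathbb En_m\ge(1+p_0)^{m-1}$.

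Each crossing of $x_m$ adds at least 1 to the variation of $v_m$. Given the earlier noise, $v_0$ is Gaussian with mean in $[-1,1]$, so its density on $[-1,1]$ is at least $1/(20\sigma)$. Therefore

$$\mathbb E\Big[\Big|\frac{\partial v_m}{\partial v_0}\Big|\ \Big|\ \text{noise before node }0\Big]\ge\frac{(1+p_0)^{m-1}}{20\sigma}\ge\frac{e^{(m-1)/(7\sigma)}}{20\sigma}\ge2.$$

This derivative does not depend on $\xi_m$. Repeat the construction with node $m$ as the new node $0$. The derivatives multiply, and successive conditioning proves (b). ∎

- **Related results** - The closest results are Aussem's theorem [1] and its successors, namely diagonal stability [2, 3] and the matrix inequalities of [4, 5]. They hold for every input, which ours do not. For that reason they must reject even a single unit with a delayed self-weight $|w|>1/\mu$, since an input that holds $u_k$ at the steepest point of $g$ makes the error grow. Theorem 2 covers this unit for every $w$ as soon as $\sigma\ge V$.

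  Manjunath and Jaeger [6] and Ceni et al. [7] obtain forgetting from strong inputs for a given network. The suppression of chaos by noise is known in mean-field theory for random weights [8]. Lim et al. [9] bound the Lyapunov exponents of noisy networks in terms of their coefficients. For noise on the unit outputs, two kinds of statements are known to hold for unbounded weights: the law of the state forgets the past [10], and the sample complexity can be bounded [11]. Neither controls the gradient along a trajectory, which can still explode by Theorem 3(a). We know of no earlier bound on the back flow that is uniform in the weights.

  Several tools are borrowed. Removing a bounded drift by a change of measure and then integrating out its derivative follows Davie [12]. The use of fractional moments for a sum over paths follows Aizenman and Molchanov [13]. Theorem 2 is a Kac–Rice computation [14], and the count of crossings in Theorem 3(b) is in the spirit of Telgarsky [15].

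- **Number of back-propagations** - Assume the hypotheses of Theorem 1 or 2, with bounded signals and targets $\mathbf d_n$, and let $\mathbf e_n=\mathbf d_n-\mathbf v_n$. Time $k$ contributes at most $\mu|\Phi^n_k|\,\|\mathbf e_n\|_\infty\|\mathbf v_{k-d}\|_1$ to the gradient of $\frac12\|\mathbf e_n\|_2^2$ with respect to the weights of delay $d$. The last two factors have uniformly bounded moments.

  By the Cauchy–Schwarz inequality and the subadditivity of $t^{p/2}$, the sum of these contributions over $k\le n-sD$ has a $(p/2)$-th moment of order $(s\rho^s)^{p/2}$. Thus $sD$ backward steps, with $s=O(\ln\frac1{\varepsilon\alpha})$, give precision $\varepsilon$ with probability at least $1-\alpha$. The constant depends neither on $n$ nor on the free synapses.

- **Numerical applications** - The constant 300 has not been optimized, and for small networks Theorem 2 is the better bound. For the logistic function with $N=10$, $D=1$ and $\sigma=10$, it gives the rate $3/4$ for all $\mathbf W^0$ and $\mathbf W^1$.

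  In the special case $D=1$, $\mathbf W^0=0$ and $K=N$, each factor along a path has fresh noise. The conditional mean of $|A_{ab}|$ is then at most $\kappa|\hat w_{ab}|$, with $\kappa=V/(\sqrt{2\pi}\sigma)$. Hence $\mathbb E|\Phi^n_k|\le N(\kappa\sqrt N)^{n-k}$, and $\sigma\ge1.27$ suffices for ten logistic units.

- **Link with regularization** - Aussem's condition can be enforced by weight decay. Theorem 1 shows that noise injection can replace weight decay one unit at a time. The weights may vary in time, but they must not depend on the noise of the current trajectory. The results thus cover epochwise training with fresh noise, and do not cover samplewise updates driven by that noise.

## 5 Conclusion

Sufficient input noise makes the error back flow converge without any bound on the synapses leaving the noisy units. In the absence of zero-delay cycles, the noise level that guarantees almost sure decay for all weights has the exact order $\sqrt{ND}$. For decay in the mean, the level lies between the orders $ND/\ln(ND)$ and $ND$. This logarithmic gap remains open, as does the question of whether order $\sqrt{ND}$ suffices almost surely when noisy units lie on zero-delay cycles.
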